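# Gauss–Newton Iterates for the SCAD-Penalized Partial Linear Single-Index Model: Reflection, Running Time and a Spiral Remedy

Claude

*Autonomous unpublished manuscript*

**Abstract** A SCAD-penalized spline fit of the partial linear single-index model becomes a nonlinear least squares problem when the square root of each penalty term is treated as a residual. We ask what the Gauss–Newton method computes from this representation. We assume fixed dimension, a link that is a spline with fixed knots, and a penalty level with $\lambda\to0$ and $\sqrt n\lambda\to\infty$. The iteration starts at the unpenalized estimator and takes full steps, with no damping or vanishing damping. Every step lowers the objective, but to first order it only reflects the iterate through the oracle estimator. The $k$-th iterate has the oracle distribution if and only if $k/(\sqrt n\lambda)\to\infty$. The number of steps needed to reach a sufficiently small tolerance $r$, divided by $n\lambda^2\log\{1/(\sqrt n r)\}$, has an explicit limit law with infinite mean. For tolerances below every power of $1/(\sqrt n\lambda)$ on the root-$n$ scale, this law is the same for all coefficientwise semialgebraic representations. In contrast, a logarithmic spiral with two residuals per coefficient represents the same objective and gives the oracle distribution in one step.

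**Keywords** Gauss–Newton method; least squares representation; oracle property; SCAD penalty; single-index model

**2000 MR Subject Classification** 62F12; 62J07; 65K05

## 1 Introduction

In the partial linear single-index model

$$E(Y\mid X,Z)=X^\top\beta_0+\eta(Z^\top\gamma_0),\tag{1}$$

the link $\eta$ is unknown and the index vector is normalized by $\|\gamma_0\|=1$, $\gamma_{01}>0$. Estimation was studied by [5] with local linear smoothing and by [15] with penalized splines. Variable selection with the SCAD penalty of [6] was developed by [12] for kernel smoothers and by Wang and Zhu [14] for splines.

A distinctive feature of [14] is its computation. The square root of each penalty term is appended to the residual vector, so that the whole criterion can be passed to a least squares solver. The authors prove that some local minimizer has the oracle property. They also report, without explanation, that the Gauss–Newton and Levenberg–Marquardt algorithms may have trouble converging, and they recommend library routines instead. This raises a question. Do the Gauss–Newton iterates inherit the oracle property, after how many steps, and does the answer depend on how the penalty is written as a sum of squares?

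Existing theory suggests that one step should suffice. This is the principle of [3] for smooth criteria. For SCAD it was established by [17] for the local linear approximation, and [7] showed that this algorithm finds the oracle estimator exactly in one step for convex losses, even in high dimension. The local quadratic approximation of [6] was analyzed as a majorization method by [9]. The Levenberg–Marquardt method of [1] keeps the nonsmooth term intact in each subproblem. Limit laws for reweighted least squares iterates at a fixed step number, in a proportional regime, are given in [11]. None of these algorithms linearizes the square root of the penalty.

That device does appear elsewhere. Square roots of robust losses are compared numerically with reweighting in [16], and the informal note [10] considers Gauss–Newton for $p$-norms. For smooth losses, [13] observe that an undamped Gauss–Newton step on the square root is twice a Polyak step. It is also a textbook example that Newton's method for $\mathrm{sgn}(t)\sqrt{|t|}=0$ sends $t$ to $-t$. In a regression problem the data perturb this neutral cycle, and the outcome depends on the size of the perturbation. We know of no previous analysis of it.

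We work with fixed dimension and a link that is a spline with fixed knots, as in [14, 15]. The iteration starts from the unpenalized estimator and takes full steps with at most vanishing damping. Write $\kappa=\sqrt n\lambda$, which tends to infinity in the oracle regime. Our results are as follows.

1. For every coefficientwise semialgebraic representation, including that of [14], any fixed number of steps gives the limit law of the *unpenalized* estimator (Theorem 1).
2. For the representation of [14], the law changes after about $\kappa$ steps and follows an explicit flow. It is the oracle law exactly when $k/\kappa\to\infty$ (Theorem 2).
3. Convergence to a small tolerance takes $\kappa^2$ steps times a logarithm and a random factor of infinite mean, whose law we identify. For very small tolerances, no semialgebraic representation changes this law (Theorem 3).
4. A spiral representation of the same objective contracts the error by a factor $O_p(1/\kappa)$ at every step (Theorem 4).

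Section 2 defines the representations and the iteration. Section 3 contains the theorems and their proofs. Two exactly solvable examples are given in Section 4, and Section 5 concludes.

## 2 Model and Method

### 2.1 The Penalized Criterion

Let $y_i=x_i^\top\beta_0+\eta(z_i^\top\gamma_0)+\varepsilon_i$, $1\le i\le n$. Let $B$ be the truncated power basis of degree $m$ with fixed knots. As in [14, 15], put

$$\gamma(\omega)=\frac{(1,\omega^\top)^\top}{\sqrt{1+\|\omega\|^2}},\qquad \mu_i(\theta)=x_i^\top\beta+\alpha^\top B(z_i^\top\gamma(\omega)),$$

where $\theta$ collects $\alpha$ and $\pi=(\beta^\top,\omega^\top)^\top$. The criterion is

$$Q(\theta)=L(\theta)+\sum_j\lambda_j^2\,p(|\pi_j|/\lambda_j),\qquad L(\theta)=\frac1{2n}\sum_{i=1}^n\{y_i-\mu_i(\theta)\}^2+\tau\alpha^\top D\alpha.\tag{2}$$

Here $D$ is diagonal with entries 0 or 1, and $p$ is the SCAD function of unit level with parameter $a>2$:

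$$p(t)=t\quad(0\le t\le1),\qquad p(t)=\frac{2at-t^2-1}{2(a-1)}\quad(1\le t\le a),\qquad p(t)=\frac{a+1}2\quad(t\ge a).$$

### 2.2 Least Squares Representations

A *representation* is a map $R:\mathbb R\to\mathbb R^N$, continuously differentiable away from 0, such that

$$\tfrac12\|R(t)\|^2=p(|t|),\qquad R'(t)\to0\ \text{ as }|t|\to\infty .$$

Then $Q$ is half the squared norm of the vector with blocks $n^{-1/2}(y_i-\mu_i)$, $\sqrt{2\tau}D\alpha$ and $\lambda_jR(\pi_j/\lambda_j)$. The choice in [14] is the *square root representation* $R(t)=\sqrt{2p(|t|)}$. We also introduce the *spiral representation*

$$R(t)=\sqrt{2p(|t|)}\,\Big(\cos\big\{\tfrac12\log p(|t|)\big\},\ \sin\big\{\tfrac12\log p(|t|)\big\}\Big)^\top,\qquad R(0)=0.\tag{3}$$

The relevant feature of a representation is the function $c(t)=|t|\,\|R'(t)\|^2$. For $0<|t|\le1$ write $R(t)=\sqrt{2|t|}\,\mathbf n(t)$ with $\|\mathbf n(t)\|=1$. Since $\mathbf n'\perp\mathbf n$,

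$$c(t)=\tfrac12+2t^2\|\mathbf n'(t)\|^2\ \ge\ \tfrac12 .\tag{4}$$

On this range $c\equiv1/2$ for the square root and $c\equiv1$ for the spiral.

If $R$ is semialgebraic, then so is $\mathbf n$. A bounded semialgebraic function has, on each side of 0, a convergent Puiseux expansion with nonnegative exponents (see [4]). Hence $t\,\mathbf n'(t)$ is bounded by a positive power of $|t|$. So every semialgebraic representation, with any number $N$ of residuals, satisfies

$$c(t)=\tfrac12+O(|t|^h)\quad\text{as }t\to0,\qquad\text{for some }h\in(0,1].\tag{5}$$

More generally, (4) shows that $c(t)$ can have a limit larger than $1/2$ only if the curve $\mathbf n$ has infinite length near 0.

### 2.3 The Iteration

Let $G(\theta)=n^{-1}\sum_i\nabla\mu_i\nabla\mu_i^\top+2\tau D$, with $D$ placed in the $\alpha$ block. Let $W(\theta)$ be diagonal, with entry $\|R'(\pi_j/\lambda_j)\|^2$ for $\pi_j$ and zero for $\alpha$. We study

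$$\theta^{(k+1)}=\theta^{(k)}-\{G(\theta^{(k)})+W(\theta^{(k)})+\zeta_kI\}^{-1}\nabla Q(\theta^{(k)}).\tag{6}$$

This is the Gauss–Newton method if $\zeta_k=0$, and the Levenberg–Marquardt method if $\zeta_k>0$. A penalized coordinate that equals zero has infinite weight and is held at zero. The starting value is the unpenalized estimator $\tilde\theta$, which [14] also compute in order to choose the tuning parameters.

## 3 Asymptotic Theory and Oracle Properties

The following assumptions hold throughout this section.

**Assumption 1.** The triples $(x_i,z_i,\varepsilon_i)$ are i.i.d. and of fixed dimension, $z_i$ is bounded, and $E\|x_i\|^2<\infty$. The error is independent of the covariates, with mean 0 and variance $\sigma^2\in(0,\infty)$. The link is $\eta=\alpha_0^\top B$ with $m\ge3$.

**Assumption 2.** The matrix $\Omega=E\{\nabla\mu_1(\theta_0)\nabla\mu_1(\theta_0)^\top\}$ is nonsingular, and $\pi_0$ has $q\ge1$ zero entries.

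**Assumption 3.** There is a deterministic sequence $\lambda\to0$ with $\kappa=\sqrt n\lambda\to\infty$ and $\lambda_j/\lambda\to_p\ell_j\in(0,\infty)$ for each $j$. Also $\sqrt n\tau\to_p0$, $\zeta_k\ge0$ and $\sup_k\zeta_k\to_p0$.

The factors $\ell_j$ allow penalty levels proportional to standard errors, as in [14]. A damping constant of order one for the unnormalized sum of squares corresponds to $\zeta_k=O(1/n)$.

Reorder the parameter as $\theta=(\theta_1^\top,b^\top)^\top$, where $b\in\mathbb R^q$ contains the entries of $\pi$ whose true value is zero. From now on $j$ indexes the entries of $b$. Partition $\Omega$ accordingly and set

$$S=\Omega_{22}-\Omega_{21}\Omega_{11}^{-1}\Omega_{12},\qquad \Pi=\begin{pmatrix}-\Omega_{11}^{-1}\Omega_{12}\\ I_q\end{pmatrix}.$$

Let $\tilde\theta=(\tilde\theta_1^\top,\tilde b^\top)^\top$ minimize $L$ over a small fixed ball around $\theta_0$. Let the oracle estimator $\hat\theta$ minimize $L$ over the part of that ball where $b=0$. Define $g=-\nabla_bL(\hat\theta)$, so that $\nabla L(\hat\theta)=-(0^\top,g^\top)^\top$.

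The limits below involve independent random vectors

$$V\sim N\big(0,\sigma^2\,\mathrm{diag}(\Omega_{11}^{-1},0)\big),\qquad U\sim N(0,\sigma^2S^{-1}),$$

and $\xi=SU$. The law of $V$ is the oracle law. The law of $V+\Pi U$ is $N(0,\sigma^2\Omega^{-1})$, the law of the unpenalized estimator.

The first lemma is standard; compare [15].

**Lemma 1.** *We have $G(\theta_0)\to_p\Omega$ and, uniformly on a fixed ball around $\theta_0$,*

$$\|G(\theta)-G(\theta_0)\|+\|\nabla^2L(\theta)-G(\theta_0)\|\le O_p(1)\,(n^{-1/2}+\|\theta-\theta_0\|).\tag{7}$$

*Moreover $\sqrt n\,(\hat\theta-\theta_0,\ \tilde\theta-\hat\theta,\ g)\to_d(V,\Pi U,\xi)$.*

*Proof.* On such a ball, $\|\nabla\mu_i\|\le C(1+\|x_i\|)$, and $\nabla^2\mu_i$ is bounded and Lipschitz in $\theta$, uniformly in $i$. So $G$ has a Lipschitz constant of order $O_p(1)$, and $G(\theta_0)\to_p\Omega$ by the law of large numbers. Next,

$$\nabla^2L(\theta)-G(\theta)=-n^{-1}\sum_i\{\varepsilon_i+\mu_i(\theta_0)-\mu_i(\theta)\}\nabla^2\mu_i(\theta).$$

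This is $O_p(n^{-1/2})$ at $\theta_0$ and also has a Lipschitz constant of order $O_p(1)$. This proves (7).

The central limit theorem gives $Z_n=-\sqrt n\nabla L(\theta_0)\to_dN(0,\sigma^2\Omega)$. By (7), $L$ is strongly convex on a small ball with probability tending to one. Thus both estimators are interior and root-$n$ consistent. Taylor expansion gives, up to $o_p(1)$,

$$\sqrt n(\hat\theta_1-\theta_{10})=\Omega_{11}^{-1}Z_{n1},\qquad\sqrt n\,g=\Pi^\top Z_n,\qquad\sqrt n(\tilde\theta-\hat\theta)=\Pi S^{-1}\Pi^\top Z_n .$$

Finally, $Z_{n1}$ and $\Pi^\top Z_n$ are asymptotically uncorrelated, and $\Pi^\top\Omega\Pi=S$. □

The rest of the analysis is deterministic. Let $\mathcal B$ be the ball of radius $\lambda/\sqrt\kappa=\sqrt{\kappa/n}$ around $\hat\theta$. Fix $M>1$ and a deterministic sequence $\delta=\delta_n\to0$ with $\delta\ge1/\log\kappa$. Let $E_n$ be the event on which the following conditions hold.

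- $\sqrt n|\tilde b_j|$ and $\sqrt n|g_j|$ lie in $[M^{-1},M]$ for all $j$, and $\sqrt n\|\tilde\theta-\hat\theta\|\le M$.
- $|\lambda_j/\lambda-\ell_j|\le\delta$ for all $j$, and $\sup_k\zeta_k\le\delta$.
- On $\mathcal B$, the penalty on $\theta_1$ is constant, and $\|G-\Omega\|$, $\|\nabla^2L-\Omega\|$ and the entries of $W$ belonging to $\theta_1$ are at most $\delta$.

If $\delta$ tends to zero slowly enough, Lemma 1 gives $\lim_{M\to\infty}\liminf_nP(E_n)=1$. It therefore suffices to argue on $E_n$ for large $n$. The constants $C$ and the symbols $O$, $o$, $\asymp$ may depend on $M$. Unless $k$ is fixed, they are uniform in $k$.

On $\mathcal B$ we have $Q=L+\sum_j\lambda_j|b_j|+\text{const}$, which is convex. Put $\rho_j=g_j/\lambda_j$, so that $|\rho_j|\asymp1/\kappa$. Since $|\rho_j|<1$, the oracle estimator is the root-$n$ consistent sparse local minimizer of $Q$ considered in [14]. Write $e_k=\theta^{(k)}-\hat\theta$, and let $b_k$ be its $b$ block.

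**Lemma 2.** *On $E_n$ we have $e_0=\Pi b_0+O(\delta\|e_0\|)$. If $\theta^{(k)}\in\mathcal B$, then*

$$\|e_{k+1}\|\le C\|e_k\|,\qquad e_{k+1}=\Pi b_{k+1}+O(\delta\|e_k\|).\tag{8}$$

*If in addition $b_{kj}\ne0$, then, with $c_{kj}=c(b_{kj}/\lambda_j)$,*

$$\frac{b_{k+1,j}}{b_{kj}}=1-\frac{1-X_{kj}}{c_{kj}},\qquad X_{kj}=\frac{\mathrm{sgn}(b_{kj})}{\lambda_j}\big\{g_j-(Sb_{k+1})_j+O(\delta\|e_k\|)\big\}.\tag{9}$$

*Proof.* Let $H_k=\int_0^1\nabla^2L(\hat\theta+te_k)\,dt$, so that $\nabla L(\theta^{(k)})=\nabla L(\hat\theta)+H_ke_k$. For $k=0$ the left side vanishes, and the first block of this identity gives the first claim.

Write the matrix in (6) as $\Gamma_k+W_k$, where $W_k$ contains only the weights $c_{kj}\lambda_j/|b_{kj}|$ of the $b$ block. Both $\Gamma_k$ and $H_k$ equal $\Omega+O(\delta)$. Equation (6) reads

$$\Gamma_ke_{k+1}+W_k(e_{k+1}-e_k)=\begin{pmatrix}0\\ (g_j-\lambda_j\,\mathrm{sgn}\,b_{kj})_j\end{pmatrix}+(\Gamma_k-H_k)e_k .\tag{10}$$

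If some $b_{kj}=0$, its row is replaced by $b_{k+1,j}=0$, and the other rows are unchanged.

Put $f=\delta(\|e_k\|+\|e_{k+1}\|)$. The first block of (10) gives $e_{k+1}=\Pi b_{k+1}+O(f)$. Hence the second block of $\Gamma_ke_{k+1}$ is $Sb_{k+1}+O(f)$. Dividing row $j$ of that block by $c_{kj}\lambda_j\,\mathrm{sgn}(b_{kj})$ gives (9), with $O(f)$ in place of $O(\delta\|e_k\|)$.

Since $c_{kj}\ge1/2$ and $|b_{kj}|\le\lambda/\sqrt\kappa$, it follows that $\|b_{k+1}\|\le C\|e_k\|+C\kappa^{-1/2}\|e_{k+1}\|$. Therefore

$$\|e_{k+1}\|\le C\|e_k\|+C(\delta+\kappa^{-1/2})\|e_{k+1}\|.$$

For large $n$ this gives $\|e_{k+1}\|\le C\|e_k\|$, and so $f=O(\delta\|e_k\|)$. □

**Theorem 1.** *Suppose that $c(t)\to c_0<\infty$ as $t\to0$. For each fixed $k$,*

$$\sqrt n(\theta^{(k)}-\hat\theta)=(1-c_0^{-1})^k\sqrt n(\tilde\theta-\hat\theta)+o_p(1),\qquad \sqrt n(\theta^{(k)}-\theta_0)\to_dV+(1-c_0^{-1})^k\,\Pi U.$$

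*For $k\ge1$ the limit is the oracle law if and only if $c_0=1$. For every semialgebraic representation it is $N(0,\sigma^2\Omega^{-1})$.*

*Proof.* By (8) and induction, $\|e_k\|=O(n^{-1/2})$ and $\theta^{(k)}\in\mathcal B$. Hence $X_{kj}=O(1/\kappa)$ and $c_{kj}\to c_0$ whenever $b_{kj}\neq0$. Now (9) gives $b_{k+1}=(1-c_0^{-1})b_k+o(n^{-1/2})$. Lemma 2 transfers this relation to $e_k$, and Lemma 1 gives the limit. Under (5) we have $1-c_0^{-1}=-1$, and $V\pm\Pi U$ have the same law. □

With the square root, the iterates thus alternate between the unpenalized estimator and its mirror image $2\hat\theta-\tilde\theta$, up to $o_p(n^{-1/2})$. Any progress comes from smaller terms, which we now follow over all steps.

Let $s_j=\mathrm{sgn}(\tilde b_j)$ and define

$$A=\Big(\frac{s_jS_{jl}s_l}{\ell_j\ell_l}\Big)_{j,l},\qquad u_{kj}=\frac{\lambda_j|b_{kj}|}{\lambda^2},\qquad v_i=u_{2i}.$$

The matrix $A$ is positive definite and takes finitely many values. We write $|v|=\sum_j|v_j|$. Note that $v_{0j}\asymp1/\kappa$.

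**Lemma 3.** *Suppose that (5) holds. On $E_n$, for all $k\ge0$, we have $\theta^{(k)}\in\mathcal B$, $b_{k+1,j}/b_{kj}=-1+o(1)$ and $e_k=\Pi b_k+O(\delta\|b_k\|)$. Moreover*

$$\frac{v_{i+1,j}}{v_{ij}}=1-4\rho_j^2-4(Av_i)_j-\chi_{ij}+O(\delta|v_i|),\qquad 0\le\chi_{ij}\le Cv_{ij}^h,\tag{11}$$

*where $\chi_{ij}=0$ for the square root representation, and*

$$|v_i|\le\frac C{\kappa+i},\qquad |v_{i+1}|\le\Big(1-\frac1{C\kappa^2}\Big)|v_i|.\tag{12}$$

*Proof.* We use induction on $i$. Suppose that $\mathrm{sgn}(b_{2i,j})=s_j$ for all $j$, that $\|e_{2i}\|\le2\|\Pi\|\|b_{2i}\|$, and that $|v_i|\le|v_0|$. This holds for $i=0$ by Lemma 2.

Then $\|e_{2i}\|\le Cn^{-1/2}$, so Lemma 2 applies at $k=2i$ and at $k=2i+1$. At both steps $X_{kj}=O(1/\kappa)$, and the ratio in (9) is $-1+O(\kappa^{-h})$. The signs therefore alternate. Also (8) becomes $e_{k+1}=\Pi b_{k+1}+O(\delta\|b_{k+1}\|)$, which restores the bound $\|e_{k+1}\|\le2\|\Pi\|\|b_{k+1}\|$.

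Since $b_{k+1,l}=-(-1)^ks_l|b_{k+1,l}|$, the formula for $X_{kj}$ gives, at both steps,

$$X_{kj}=(-1)^ks_j\rho_j+(Av_i)_j+O(\delta|v_i|).$$

Put $\psi_{kj}=2-1/c_{kj}$. By (4) and (5), $0\le\psi_{kj}\le Cv_{ij}^h$. By (9),

$$u_{k+1,j}/u_{kj}=1-2X_{kj}-\psi_{kj}(1-X_{kj}).$$

Multiply the two ratios. The terms linear in $\rho_j$ cancel, and the terms containing $\psi$ combine into $-\chi_{ij}$. This proves (11).

Now multiply (11) by $v_{ij}$ and sum over $j$. Using $v^\top Av\ge C^{-1}|v|^2$ and $\rho_j^2\ge C^{-1}\kappa^{-2}$, we obtain

$$|v_{i+1}|\le|v_i|\,(1-C^{-1}\kappa^{-2}-C^{-1}|v_i|).$$

This closes the induction and gives the second bound in (12). It also gives $1/|v_{i+1}|\ge1/|v_i|+C^{-1}$, which implies the first. □

Let $\Phi_t$ be the flow on $\mathbb R^q$ of the system

$$\dot\phi_j=-2|\phi_j|\,(S\phi)_j/\ell_j,\qquad1\le j\le q,\tag{13}$$

and set $\Phi_\infty=0$. The vector field is odd and locally Lipschitz. The flow exists for all $t\ge0$, because $\sum_j\ell_j|\phi_j|$ has derivative $-2\phi^\top S\phi\le0$. For $q=1$ it is $\Phi_t(\phi)=\phi/(1+2St|\phi|/\ell_1)$.

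**Theorem 2.** *Use the square root representation.*

*(a) With probability tending to one, $Q(\theta^{(k+1)})<Q(\theta^{(k)})$ for every $k$, and $\theta^{(k)}\to\hat\theta$ as $k\to\infty$.*

*(b) If $k_n$ is deterministic and $k_n/\kappa\to t\in[0,\infty]$, then*

$$\sqrt n(\theta^{(k_n)}-\theta_0)\to_dV+\Pi\,\Phi_t(U).$$

*(c) For deterministic $k_n$, the estimator $\theta^{(k_n)}$ has the oracle limit law if and only if $k_n/\kappa\to\infty$.*

*Proof.* Convergence in (a) follows from Lemma 3. Let $\Delta=e_{k+1}-e_k$, which is nonzero because the signs alternate. We have

$$|b_{kj}+\Delta_j|\le|b_{kj}|+\mathrm{sgn}(b_{kj})\Delta_j+\frac{\Delta_j^2}{2|b_{kj}|},$$

and the corresponding entry of $W_k$ is $\lambda_j/(2|b_{kj}|)$. Since $\nabla Q(\theta^{(k)})=-(\Gamma_k+W_k)\Delta$,

$$\begin{aligned}Q(\theta^{(k+1)})-Q(\theta^{(k)})&\le\nabla Q(\theta^{(k)})^\top\Delta+\Delta^\top W_k\Delta+\tfrac12\Delta^\top(\Omega+\delta I)\Delta\\&=-\tfrac12\Delta^\top\{\Omega+O(\delta)\}\Delta<0 .\end{aligned}$$

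For (b) with $t=\infty$, Lemma 3 gives $\sqrt n\|e_k\|\le C\kappa/(\kappa+k)\to0$. For finite $t$, put $\phi^{(i)}=\sqrt n\,b_{2i}$, a bounded sequence. By (11),

$$\phi^{(i+1)}_j-\phi^{(i)}_j=\frac2\kappa\Big\{-2|\phi^{(i)}_j|\,(S\phi^{(i)})_j/\ell_j+O(\delta)\Big\}.$$

This is Euler's scheme for (13) with step $2/\kappa$ and a vanishing perturbation. The discrete Gronwall inequality gives $\phi^{(i)}=\Phi_{2i/\kappa}(\sqrt n\tilde b)+o(1)$ for bounded $i/\kappa$. With Lemma 3 we obtain

$$\sqrt n\,e_{k_n}=(-1)^{k_n}\,\Pi\,\Phi_t(\sqrt n\tilde b)+o(1).$$

Now apply Lemma 1. The sign does not affect the limit, since $\Phi_t$ is odd and $(V,U)$ has the same law as $(V,-U)$.

For (c), note that $\Phi_t(U)\ne0$ almost surely when $t<\infty$, whereas the $b$ block of $V$ is zero. Apply (b) along subsequences on which $k_n/\kappa$ converges in $[0,\infty]$. □

Part (a) shows why the simplest safeguards do not help. A rule that halves the step or raises the damping only when $Q$ fails to decrease is never triggered.

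We turn to the running time. For a deterministic tolerance $r_n>0$, let

$$T_n=\min\{k:\|\theta^{(k)}-\hat\theta\|\le r_n\},\qquad \Lambda_n=\log\frac1{\sqrt n\,r_n},$$

and suppose that $\Lambda_n/\log\kappa\to\vartheta\in(0,\infty]$. Thus $\vartheta=1$ corresponds to a tolerance near $1/(n\lambda)$.

The limit law involves a quadratic program. Let $u^*$ minimize $\frac12u^\top Au-\mathbf 1^\top u$ over $u\ge0$, and put $\nu=Au^*$. The optimality conditions are

$$\nu_j\ge1,\qquad u_j^*(\nu_j-1)=0\qquad(1\le j\le q).\tag{14}$$

They imply $u^*\neq0$ and hence $\min_j\nu_j=1$. The vector $\nu$ is a function of the signs $s$. In the limit law it is evaluated at $s=\mathrm{sgn}(U)$.

**Theorem 3.** *(a) For the square root representation and $\vartheta\le1$, we have $\log T_n/\log\kappa\to_p1+\vartheta$.*

*(b) For the square root representation and $1<\vartheta\le\infty$,*

$$\frac{T_n}{n\lambda^2\Lambda_n}\to_d\mathcal T=\max_{1\le j\le q}\Big(1-\frac{\nu_j}\vartheta\Big)_+\frac{\ell_j^2}{2\xi_j^2}.\tag{15}$$

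*Moreover $P(\mathcal T>x)\asymp x^{-1/2}$ as $x\to\infty$. In particular $E\mathcal T=\infty$.*

*(c) If $\vartheta=\infty$, then (15) holds for every representation satisfying (5), and so for every semialgebraic representation.*

*Proof.* By (12),

$$\sum_{i\ge\kappa^2}|v_i|\le C,\qquad\sum_{i\ge0}|v_i|\le C\log\kappa .$$

Take logarithms in (11) and sum. Uniformly in $i$,

$$\log\frac{v_{ij}}{v_{0j}}=i\log(1-4\rho_j^2)-\Big(A\sum_{l<i}4v_l\Big)_j-\sum_{l<i}\chi'_{lj}+O(\delta\log\kappa).\tag{16}$$

Here $0\le\chi'_{lj}\le Cv_{lj}^h$, and $\chi'_{lj}=0$ for the square root representation, which we treat first.

*Step 1: the sum of the $v_l$.* We use the Lyapunov function of [8] for Lotka–Volterra systems. A similar link between such systems and a quadratic program appears in [2], for diagonal linear networks.

Put $d_i=1/(\kappa+i)$ and $w_i=4v_i/d_i$. By (12), $w_i$ is bounded. For $i<I=\kappa^2/\log\kappa$ we have $\rho_j^2=O(\delta d_i)$, so (11) gives

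$$w_{i+1,j}/w_{ij}=1+d_i\{1-(Aw_i)_j+O(\delta)\}.$$

The function $\mathcal V(w)=\sum_j(w_j-u_j^*\log w_j)$ is bounded below on the positive orthant, and $\mathcal V(w_0)=O(1)$. Furthermore,

$$\begin{aligned}\mathcal V(w_{i+1})-\mathcal V(w_i)&=d_i(w_i-u^*)^\top(\mathbf 1-Aw_i)+O(\delta d_i)\\&\le-d_i(w_i-u^*)^\top A(w_i-u^*)+O(\delta d_i),\end{aligned}$$

because (14) gives $(w_i-u^*)^\top(\mathbf 1-\nu)=w_i^\top(\mathbf 1-\nu)\le0$.

Summing yields $\sum_{i<I}d_i\|w_i-u^*\|^2\le C\delta\log\kappa$. By the Cauchy–Schwarz inequality, $\sum_{i<I}d_i\|w_i-u^*\|=o(\log\kappa)$. The sum of the $d_i$ over $I\le i<\kappa^2$ is $O(\log\log\kappa)$, and the sum of the $|v_i|$ over $i\ge\kappa^2$ is $O(1)$. Hence, uniformly in $i$,

$$\sum_{l<i}4v_l=u^*\log\{1+(i\wedge\kappa^2)/\kappa\}+o(\log\kappa).$$

*Step 2: the hitting time.* Define the increasing functions

$$F_j(k)=\nu_j\log\{1+(k\wedge\kappa^2)/\kappa\}-\frac k2\log(1-4\rho_j^2),\qquad F=\min_jF_j .$$

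Step 1, (16) and Lemma 3 give

$$\log(\sqrt n\|e_k\|)=-F(k)+o(\Lambda_n)\qquad\text{uniformly in }k\ge0.\tag{17}$$

Consequently, for fixed $\epsilon>0$ and large $n$, $F(k)\le(1-\epsilon)\Lambda_n$ implies $T_n>k$, and $F(k)\ge(1+\epsilon)\Lambda_n$ implies $T_n\le k$.

Take $k=\lfloor\kappa^{1+x}\rfloor$. If $0<x<1$, then $F(k)=x\log\kappa+O(1)$. If $x>1$, then $F(k)/\log\kappa\to\infty$. This proves (a).

For (b), take $k=\lfloor t\kappa^2\Lambda_n\rfloor$. Uniformly for $t$ in compact subsets of $(0,\infty)$,

$$F(k)/\Lambda_n=\min_j\{\nu_j/\vartheta+2t\,ng_j^2/\ell_j^2\}+o(1).$$

The minimum increases in $t$ with slope bounded away from zero. It equals one at

$$t_n=\max_j\,(1-\nu_j/\vartheta)_+\,\ell_j^2/(2ng_j^2).$$

Since $\min_j\nu_j=1<\vartheta$, the number $t_n$ is bounded away from 0 and $\infty$ on $E_n$. Therefore $T_n/(\kappa^2\Lambda_n)=t_n+o(1)$. Lemma 1 and the continuous mapping theorem give (15), since $U$ and $\xi$ almost surely have no zero entries.

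*Step 3: the tail.* The upper bound follows from $\mathcal T\le\max_j\ell_j^2/(2\xi_j^2)$ and a union bound.

For the lower bound, choose a sign vector $s$ with $s_1S_{1l}s_l\le0$ for all $l\ge2$. For this $s$, the equality $u_1^*=0$ would give $\nu_1\le0$, contrary to (14). Hence $u_1^*>0$ and $\nu_1=1$. If some $S_{1l}$ with $l\ge2$ is nonzero, the hyperplane $\{\phi:(S\phi)_1=0\}$ meets the open orthant with signs $s$. Otherwise it contains a facet of that orthant. In both cases

$$P(\mathrm{sgn}\,U=s,\ |\xi_1|<\epsilon)\ge\epsilon/C$$

for small $\epsilon$. This gives the lower bound.

*Step 4: general representations.* We claim that $\sum_i\chi'_{ij}=O(\log\kappa)$ under (5). By (12), there is an index $i_0\le C\kappa^2\log\kappa$ with $|v_{i_0}|^h\le\kappa^{-2}$, and then $\sum_{i\ge i_0}\chi'_{ij}\le C$.

Let $i_1$ be the last index with $v_{i_1j}^h>\kappa^{-2}$. It exists because $v_{0j}\asymp1/\kappa$, and $i_1<i_0$. Equation (16) at $i=i_1$ gives

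$$\sum_{i<i_1}\chi'_{ij}\le\log(v_{0j}/v_{i_1j})+C\log\kappa\le C\log\kappa .$$

The term $i=i_1$ is $O(1)$. The terms with $i_1<i<i_0$ contribute at most $Ci_0\kappa^{-2}=O(\log\kappa)$. This proves the claim.

Now (16) gives $\log(\sqrt n|b_{kj}|)=\frac k2\log(1-4\rho_j^2)+O(\log\kappa)$. If $\vartheta=\infty$, then $\log\kappa=o(\Lambda_n)$. So (17) holds again, and Step 2 applies unchanged. □

For $q=1$, the limit $\mathcal T$ is a multiple of $1/\chi_1^2$, a Lévy distribution. In general, when $\vartheta=\infty$, the running time is set by the null variable with the *smallest* score relative to its penalty. The variable that is most clearly irrelevant is the last to be removed.

The spiral lies outside the class (5), and it behaves quite differently.

**Theorem 4.** *Use the spiral representation (3), and suppose that $\sup_k\zeta_k=O_p(1/\kappa)$. Then $\theta^{(1)}$ has the oracle limit law. There are random variables $C_n=O_p(1)$ such that, with probability tending to one,*

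$$\|\theta^{(k+1)}-\hat\theta\|\le\frac{C_n}{\kappa}\,\|\theta^{(k)}-\hat\theta\|\qquad\text{for all }k\ge0.$$

*Consequently $P(T_n\le\lfloor\vartheta\rfloor+1)\to1$ if $\vartheta<\infty$, and $T_n\le\{1+o_p(1)\}\Lambda_n/\log\kappa$ if $\vartheta=\infty$.*

*Proof.* The first claim is Theorem 1 with $c_0=1$. For the second, add to $E_n$ the conditions that $\sup_k\zeta_k\le M/\kappa$, that $\sqrt n\|\hat\theta-\theta_0\|\le M$, and that the factor $O_p(1)$ in (7) is at most $M$.

Suppose that $\|e_k\|\le Mn^{-1/2}$. Since $c_{kj}=1$, equation (9) gives $b_{k+1,j}=X_{kj}b_{kj}$ with $X_{kj}=O(1/\kappa)$. The weights of $\theta_1$ vanish, because (3) is constant for $|t|\ge a$. So (7) gives

$$\|\Gamma_k-H_k\|\le Cn^{-1/2}+\zeta_k\le C/\kappa .$$

The first block of (10) now yields

$$\|e_{k+1}\|\le C\|b_{k+1}\|+C\|e_k\|/\kappa\le C\|e_k\|/\kappa .$$

By induction this holds for all $k$. Thus $\sqrt n\|e_k\|\le M(C/\kappa)^k$, and the bounds on $T_n$ follow. □

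Near $\hat\theta$ the spiral produces the weights $\lambda_j/|b_j|$, which are those of the local quadratic approximation of [6]. The square root produces half of them. We therefore do not claim a new fast algorithm for SCAD. The point of Theorem 4 is that these weights come from one fixed residual vector, so that an unmodified least squares solver uses them. Theorems 1 and 3 show that no semialgebraic representation does the same.

**Remark.** Theorems 2 and 3 do not cover solvers that demand a sufficient decrease. For the square root, the Gauss–Newton model predicts a decrease of at least $\frac12\Delta^\top W_k\Delta\asymp\lambda\|b_k\|$. By (9), the actual decrease is $O(\lambda\|b_k\|/\kappa)$. A test on the ratio of the two therefore detects the reflection, and by Theorem 1 the half step $(\theta^{(0)}+\theta^{(1)})/2$ has the oracle law. This is consistent with the better experience with library routines reported in [14]. The theorems also concern the iteration without deletion of variables; thresholding $\tilde b$ and refitting is a different procedure.

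## 4 Examples

Both examples use one penalized coefficient, no damping, and $L(b)=\frac12Sb^2-gb$. All figures come from closed formulas.

**Example 1.** Let $S=1$, $g=\rho\lambda$ with $0<\rho<1/2$, and $b_0=g$. For the square root representation,

$$b_{k+1}=-b_k\,\frac{1-2\rho\,\mathrm{sgn}(b_k)}{1+2|b_k|/\lambda}.$$

For the spiral, $b_{k+1}=\rho|b_k|/(1+|b_k|/\lambda)$. Both recursions are affine in $1/|b_k|$. Their solutions are, respectively,

$$\frac{b_{2i}}\lambda=\frac{\rho^2}{(1-4\rho^2)^{-i}-1+\rho},\qquad\qquad\frac{b_k}\lambda=\frac{(1-\rho)\rho^{k+1}}{1-\rho^{k+1}}.$$

The first formula shows both time scales: decay begins at $i\asymp1/\rho$ and becomes geometric at $i\asymp1/\rho^2$. Table 1 shows that a smaller score slows the square root and speeds up the spiral.

**Table 1.** Number of Steps Until $|b_k|\le10^{-6}\lambda$

| $\rho$ | 0.3 | 0.1 | 0.01 |
|---|---|---|---|
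| Square root (first even $k$) | 52 | 452 | 23072 |
| Spiral | 11 | 5 | 2 |

**Example 2.** From a distant starting value, the square root iteration need not converge at all. Let $g=0$, so that 0 is the only stationary point of $Q$. For $\lambda<|b|<a\lambda$, one step maps $b$ to $-\mathrm{sgn}(b)\,\lambda f(|b|/\lambda)$, where

$$f(t)=\frac{(a-t)(at-1)}{S(a-1)(2at-t^2-1)+(a-t)^2}.$$

Take $a=3.7$ and $S=1/12$, the variance of the uniform covariates in the first simulation design of [14]. Then $f(2.4)>2.45$ and $f(2.5)<2.5$, so $f$ has a fixed point $t_*\in(2.4,2.5)$. At this point

$$f'(t_*)=\frac{14.69-7.4t_*+1.55\,t_*(3.7-t_*)}{2.85525+0.775(3.7-t_*)^2}.$$

The numerator lies in $[0.84,1.77]$ and the denominator exceeds $3.97$, so $0<f'(t_*)<1/2$. Hence $\{\pm t_*\lambda\}$ is an attracting cycle of period two. By the implicit function theorem, such a cycle persists for all small $|g|/\lambda$.

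## 5 Conclusion

Two least squares representations of one SCAD criterion can give very different estimators after a practical number of Gauss–Newton steps. Under Assumptions 1–3, the square root needs many more than $\sqrt n\lambda$ full steps to reach the oracle law, and its running time to a small tolerance has a heavy-tailed limit. One extra residual per coefficient, arranged in a logarithmic spiral, restores one-step efficiency.

The proofs use the model only through Lemma 1. They therefore apply to any fixed-dimensional nonlinear regression that satisfies that lemma. We have not treated a growing number of knots or covariates. The latter case deserves study, because the smallest of many null scores is very small, and (15) suggests a further slowdown.
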